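\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb}
\newcommand{\F}{\mathbb{F}_2}
\newcommand{\Zc}{\mathcal{Z}}
\newcommand{\Spec}{\mathrm{Spec}}
\newcommand{\Min}{\mathit{Min}}
\newcommand{\Max}{\mathit{Max}}
\newcommand{\Red}{\mathit{Red}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\ba}{\mathbf{a}}

\begin{document}
\title{On the Undecidability of Projectivity in Markov Logic Networks with Hard Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{On the Undecidability of Projectivity in Markov Logic Networks}
\institute{}
\maketitle

\begin{abstract}
A Markov Logic Network (MLN) is projective if the probability of a query about named objects does not depend on the size of the domain. For two-variable MLNs, projectivity is equivalent to an explicit system of equations in the weights, and a comparable criterion for all MLNs has been sought. In this paper, we prove that no effective criterion exists for quantifier-free MLNs with hard constraints. Projectivity of such MLNs is $\Pi^0_1$-complete, already for predicates of arity at most seven. Our main theorem shows how irregular the dependence on the domain size can be. From any first order sentence we compute an MLN whose distributions at two sizes are consistent exactly when the sentence has no model of either size. The admissible worlds of this MLN always have strong amalgamation and are always the support of some projective family, so the failure is purely numerical. We also show that no recursively enumerable collection of sound semialgebraic criteria covers the projective MLNs, even up to equivalence over the same signature. These exact results use hard constraints. For MLNs with only finite weights, we show that approximate projectivity is undecidable.
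\end{abstract}

\section{Introduction}
A model in Statistical Relational Learning (SRL) is a template that yields one distribution for each domain size. These distributions need not agree. The probability of a query about a few named objects can change when further, unobserved objects are added. Following Shalizi and Rinaldo \cite{SR}, Jaeger and Schulte \cite{JS18} call a model \emph{projective} if this never happens. In a projective model, marginal inference can ignore the unnamed objects, and a sub-sample has the distribution that the model assigns to its size. One would therefore like to recognize the projective models of a given language. For Markov Logic Networks (MLNs) \cite{RD}, Malhotra and Serafini \cite{MS} achieved this in the two-variable fragment, by a finite system of equations in the weights. They leave a criterion covering all MLNs as a goal for future work.

In this paper we show that this goal cannot be reached by effective means once hard constraints are admitted. As in \cite{MS}, all formulas are quantifier-free. Some of them may be hard, as is needed even to say that a graph is undirected. Our main result, Theorem~\ref{th:main}, turns any first order sentence $\varphi$ into an MLN $\Phi$ such that, for all $m<n$,
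\[
P^{(n)}_\Phi\downarrow[m]=P^{(m)}_\Phi
\quad\Longleftrightarrow\quad
\varphi\text{ has no model of size $m$ and none of size $n$.}
\]
For example, there is an MLN that is exactly consistent across all non-prime sizes and fails at every prime. We prove that projectivity is $\Pi^0_1$-complete for arity at most $7$ and at most $10$ variables. With arity at most $16$, it stays undecidable when the admissible worlds are promised to have strong amalgamation and to be the support of a projective family. It follows that every recursively enumerable list of sound criteria of the kind given in \cite{JS18,MS} misses a projective MLN. For MLNs without hard constraints we obtain undecidability of approximate projectivity only.

If quantifiers were allowed in the formulas, undecidability would follow directly from Trakhtenbrot's theorem. Without them there are two obstacles. Hard constraints are inherited by sub-worlds, so they cannot demand that a computation be complete. Moreover, a hard MLN is projective only if all its worlds of a given size have \emph{exactly} the same number of extensions, and this must also hold for worlds that contain fragments of computations, or wrong ones. We overcome both obstacles with linear algebra over the two-element field. We leave the predicates describing a computation unconstrained, and attach systems of parity equations to them. The dimensions of the solution spaces cancel exactly, as in an Euler characteristic, unless the computation is complete and correct.

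After reviewing related work and fixing notation, we develop MLNs built from parity constraints in Section~\ref{sec:layers}. Section~\ref{sec:main} proves the main theorem, and Section~\ref{sec:undec} proves the undecidability results. Sections~\ref{sec:comparison} and~\ref{sec:learning} draw the consequences for characterizations of projectivity and for learning.

\section{Related work}
Shalizi and Rinaldo \cite{SR} characterize the exponential families that are projective for all parameter values. Jaeger and Schulte \cite{JS18} show that an MLN is projective if all atoms in each formula have the same variables. The closest work to ours is that of Malhotra and Serafini \cite{MS}. They prove that a two-variable MLN with real weights is projective if and only if certain sums $f_{ij}$, indexed by pairs of 1-types, are all equal, and that it is then a Relational Block Model. Jaeger and Schulte \cite{JS20} represent all projective families by exchangeable arrays, which does not provide a test for a given MLN. Weitk\"amper \cite{W21,W22} shows that projective probabilistic logic programs are equivalent to determinate ones, and names general projective MLNs as a direction for further work. Koponen \cite{Kop} studies MLNs as the domain size tends to infinity. We are not aware of an earlier undecidability result for projectivity of quantifier-free MLNs.

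First order spectra have been used to prove lower bounds for lifted inference \cite{J15,KW}. Some structural properties of classes of finite structures are also known to be undecidable, such as joint embedding for universal sentences \cite{Br} and homogenizability for SNP sentences \cite{Ry}. Such properties concern only the support of an MLN. In our main theorem the support always has strong amalgamation, and only the probabilities are at issue.

Several of our ingredients are classical. Relations defined as cocycles over the two-element field go back to two-graphs \cite{Cam}. Vector spaces that vary naturally with a finite set are the subject of the theory of FI-modules \cite{CEF}. Our defect complex is a variant of Taylor's resolution of a monomial ideal \cite{Tay}. Evaluating quantifiers along a successor relation is standard in descriptive complexity, see e.g.\ \cite{Gr}. Van den Broeck, Meert and Darwiche \cite{VMD} remove existential quantifiers from model counting by a cancellation that uses negative weights. Our cancellation takes place between dimensions, so all weights remain non-negative. Anick's undecidability results for Hilbert series \cite{An} suggested that an exact identity between dimensions could encode a computation.

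\section{Background}
\subsubsection{Basic Definitions.} We write $[n]=\{1,\dots,n\}$, and $\F$ for the two-element field. The distance between distributions on a finite set is $\|P-Q\|=\max_E|P(E)-Q(E)|$, where $E$ ranges over events. Passing to marginals does not increase it.

\subsubsection{First Order Logic and Spectra.} A \emph{signature} is a finite set of predicates of positive arity. Equality is available, and there are no constants or function symbols. A \emph{world} is a structure on a finite domain, and an \emph{$n$-world} has domain $[n]$. The restriction of a world $\omega$ to a subset $I$ of its domain is $\omega\downarrow I$. The \emph{spectrum} $\Spec(\varphi)$ of a sentence $\varphi$ is the set of $n\ge1$ such that $\varphi$ has a model of size $n$. We use two known facts.
\begin{description}
\item[(F1)] Finite satisfiability is $\Sigma^0_1$-complete for sentences $\forall x\exists y\forall z\,\eta$ with $\eta$ quantifier-free and all predicates unary or binary. Indeed, these sentences form a conservative reduction class \cite[Sect.~3.1]{BGG}.
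\item[(F2)] A set of positive integers is a spectrum if and only if it is in $\mathrm{NE}$, that is, recognizable in nondeterministic time $2^{O(\ell)}$ on binary inputs of length $\ell$ \cite{JoS}.
\end{description}
For $k\ge2$, call a sentence \emph{$k$-bounded} if its predicates have arity at most $k$ and it has the form $\psi\wedge\forall x_1\dots\forall x_{k+1}\,\eta$, where $\eta$ is quantifier-free and the sentence $\psi$ uses only the variables $x_1,\dots,x_k$. Up to equivalence, every sentence is $k$-bounded for some $k$.

\subsubsection{Markov Logic Networks.} An MLN $\Phi$ consists of a signature, finitely many \emph{hard formulas}, and finitely many \emph{soft formulas} $\phi_i$ with weights $a_i\in\mathbb R$. All formulas are quantifier-free. A world is \emph{admissible} if it satisfies all groundings of the hard formulas. Inadmissible worlds have probability zero, and an admissible $n$-world has probability
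\[
P^{(n)}_\Phi(\omega)=\frac1{Z(n)}\exp\Bigl(\sum_i a_i\,N(\phi_i,\omega)\Bigr),
\]
where $N(\phi_i,\omega)$ counts the true groundings of $\phi_i$ and $Z(n)$ normalizes. The \emph{arity} of $\Phi$ is the largest arity of its predicates. A \emph{hard MLN} has no soft formulas, so it is uniform on its admissible $n$-worlds. When an MLN is the input of an algorithm, the numbers $e^{a_i}$ are rational.

\subsubsection{Projectivity and Amalgamation.} Write $P^{(n)}\downarrow[m]$ for the distribution of $\omega\downarrow[m]$ when $\omega$ is drawn from $P^{(n)}$. A family of isomorphism-invariant distributions is \emph{projective} if $P^{(n)}\downarrow[m]=P^{(m)}$ for all $1\le m<n$ \cite{JS20}. An MLN is projective if it has admissible worlds of every size and its family is projective. It has \emph{strong amalgamation} if any two admissible worlds that agree on the intersection of their domains are restrictions of one admissible world on the union of their domains.

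\subsubsection{Complexes.} A \emph{complex} $C$ is a sequence of finite sets $C_0,C_1,\dots$ of \emph{cells}, with linear maps $\partial$ from the $\F$-span of $C_{j+1}$ to that of $C_j$ such that $\partial\partial=0$. We put $\partial=0$ on $C_0$. A \emph{$j$-cochain} is a function $u:C_j\to\F$, extended linearly, and $\delta u=u\circ\partial$. It is a \emph{cocycle} if $\delta u=0$, and a \emph{coboundary} if $u=\delta v$ for some $v$. Let $h_j(C)$ be the dimension of the $j$-cocycles modulo coboundaries. By duality, this is also the dimension of $\ker\partial/\operatorname{im}\partial$ in degree $j$. The cells of $C\otimes C'$ are pairs of cells, degrees are added, and $\partial(c\otimes c')=\partial c\otimes c'+c\otimes\partial c'$. The K\"unneth formula over a field \cite[Theorem~3.6.3]{Wei} gives
\begin{equation}\label{eq:kunneth}
h_j(C\otimes C')=\sum_{a+b=j}h_a(C)\,h_b(C').
\end{equation}

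\section{Markov Logic Networks from Parity Constraints}\label{sec:layers}
In this section we describe hard MLNs whose admissible worlds can be counted by linear algebra. Fix a signature $\sigma$. We call its worlds \emph{base worlds} and allow the empty one. We write $A\subseteq B$ if $A$ is a restriction of $B$.

\begin{definition}
A \emph{local set} $X$ is a finite list of quantifier-free $\sigma$-formulas $\xi_i(\bx_i)$, called its \emph{sorts}, each with a specified tuple of distinct variables. Its \emph{cells} in a base world $A$ are
\[
X(A)=\{(i,\ba): A\models\xi_i(\ba)\},
\]
where entries of $\ba$ may repeat. The \emph{width} of $X$ is the largest length of a tuple $\bx_i$. The \emph{complement} $\overline X$ has the sorts $\neg\xi_i(\bx_i)$.
\end{definition}
If $A\subseteq B$, then $X(A)$ consists of the cells of $X(B)$ whose entries lie in $A$. If $A$ has size $n$, then
\begin{equation}\label{eq:complement}
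|X(A)|+|\overline X(A)|=\sum_i n^{|\bx_i|},
\end{equation}
which does not depend on the relations of $A$.

\begin{definition}
A \emph{local complex} $C$ is a sequence of local sets $C_0,C_1,\dots$, together with a finite list of \emph{faces} for each sort $\xi(\bx)$ of each $C_{j+1}$. A face is a sort $\xi'$ of $C_j$ with a subtuple $\bx'$ of $\bx$ such that $\xi(\bx)$ entails $\xi'(\bx')$. The boundary $\partial$ of a cell is the sum of its faces. We require $\partial\partial=0$ in every base world $A$, and write $C(A)$ for the resulting complex.
\end{definition}
For $A\subseteq B$, a cell of $C(A)$ has the same boundary in $C(A)$ and in $C(B)$. Hence restriction of cochains commutes with $\delta$. Tensor products of local complexes are local: sorts are conjoined on disjoint variables, so their numbers of variables add. We regard a local set as a local complex with cells in degree $0$ only.

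\begin{definition}\label{def:layer}
Let $C$ be a local complex and $d\ge0$, and suppose that every sort of $C_d$ has at least one variable. The \emph{layer} $(C,d)$ has a new predicate $U_\xi$ and a hard formula $U_\xi(\bx)\to\xi(\bx)$ for each sort $\xi(\bx)$ of $C_d$. For each sort $\zeta(\bx)$ of $C_{d+1}$, with faces $\xi_1(\bx_1),\dots,\xi_l(\bx_l)$, it also has the hard formula
\[
\zeta(\bx)\to\neg\bigl(U_{\xi_1}(\bx_1)\oplus\dots\oplus U_{\xi_l}(\bx_l)\bigr),
\]
where $\oplus$ is exclusive or. The layer $(X,0)$ of a local set $X$ is the \emph{free layer} on $X$. A layer $(C,d)$ is \emph{exact} if $d\ge1$ and $h_j(C(A))=0$ for all $1\le j\le d$ and all base worlds $A$.
\end{definition}
The interpretations of the new predicates over $A$ that satisfy these formulas are precisely the $d$-cocycles of $C(A)$. We denote this vector space by $\Zc^d_C(A)$. For the free layer on $X$ it is $\F^{X(A)}$.

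A \emph{layered MLN} is a hard MLN obtained by adding finitely many layers to $\sigma$, with no other hard formulas. Its admissible worlds are the pairs $(A,v)$, where $A$ is an \emph{arbitrary} base world and $v$ lies in the direct sum $V(A)$ of the cocycle spaces of the layers. In particular, it has admissible worlds of every size.

\begin{example}
Let $C_j$ consist of all $(j+1)$-tuples, with faces obtained by deleting one entry. The layer $(C,1)$ has one binary predicate, subject to $\neg(U(y,z)\oplus U(x,z)\oplus U(x,y))$. Its admissible $n$-worlds are the $2^{n-1}$ complete bipartite graphs, including the edgeless one. Each has two extensions to $[n+1]$, so this three-variable MLN is projective.
\end{example}

\begin{lemma}\label{lem:layer}
Let $(C,d)$ be an exact layer.
\begin{enumerate}
\item For every base world $A$,
\[
\dim\Zc^d_C(A)=\sum_{j=0}^{d-1}(-1)^{d-1-j}|C_j(A)|+(-1)^d\,h_0(C(A)).
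\]
\item If $A\subseteq B$, then restriction maps $\Zc^d_C(B)$ onto $\Zc^d_C(A)$.
\item Let $d\ge2$, let $B_1,B_2\subseteq B$, and let $A$ be the restriction of $B$ to the intersection of their domains. If $u_1\in\Zc^d_C(B_1)$ and $u_2\in\Zc^d_C(B_2)$ agree on $A$, then some $u\in\Zc^d_C(B)$ restricts to both.
\end{enumerate}
Statements 2 and 3 also hold for free layers.
\end{lemma}
\begin{proof}
For $1\le j\le d$, every $j$-cocycle is a coboundary. Hence $\dim\Zc^j_C(A)=|C_{j-1}(A)|-\dim\Zc^{j-1}_C(A)$. Since $\dim\Zc^0_C(A)=h_0(C(A))$, statement 1 follows by induction.

For statement 2, write $u\in\Zc^d_C(A)$ as $\delta v$, and extend $v$ by zero to a cochain $\tilde v$ on $B$. Then $\delta\tilde v$ is a cocycle that restricts to $u$.

For statement 3, write $u_i=\delta v_i$. The restriction of $v_1+v_2$ to $A$ is a $(d-1)$-cocycle. As $d-1\ge1$, it equals $\delta w$ for some cochain $w$ on $A$. Extend $w$ by zero to $\tilde w$ on $B_1$, and replace $v_1$ by $v_1+\delta\tilde w$. We still have $u_1=\delta v_1$, and now $v_1$ and $v_2$ agree on $C_{d-1}(A)=C_{d-1}(B_1)\cap C_{d-1}(B_2)$. They therefore have a common extension $v$ to $C_{d-1}(B)$, and we take $u=\delta v$.

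For a free layer, both statements hold by extending functions by zero.\qed
\end{proof}

For a layered MLN, let $Q^{(n)}$ be the distribution obtained by choosing a base $n$-world $A$ uniformly, and then choosing $v\in V(A)$ uniformly.

\begin{proposition}\label{prop:layered}
Let $\Phi$ be a layered MLN in which every layer is free or exact.
\begin{enumerate}
\item Under $P^{(n)}_\Phi$, the probability of a base world $A$ is proportional to $2^{\dim V(A)}$. If this dimension is the same for all base $n$-worlds, then $P^{(n)}_\Phi=Q^{(n)}$.
\item The family $(Q^{(n)})_n$ is projective, and its support is the set of admissible worlds.
\item If every exact layer has $d\ge2$, then $\Phi$ has strong amalgamation.
\end{enumerate}
\end{proposition}
\begin{proof}
Statement 1 holds because $P^{(n)}_\Phi$ is uniform on the pairs $(A,v)$.

The family $Q$ is isomorphism-invariant and has the stated support. If $B$ is a uniform base $n$-world, then $A=B\downarrow[m]$ is a uniform base $m$-world. Given $B$, the restriction $V(B)\to V(A)$ is linear and onto by Lemma~\ref{lem:layer}, so it carries the uniform distribution to the uniform distribution. This proves statement 2.

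For statement 3, take any common extension of the two base worlds, and apply the last part of Lemma~\ref{lem:layer} to each layer.\qed
\end{proof}

\section{Projectivity and First Order Spectra}\label{sec:main}
In this section we fix a $k$-bounded sentence $\varphi$ and design layers for which $\dim V(A)$ depends only on the size of $A$, except when $A$ encodes a model of $\varphi$.

\subsubsection{Encoding the Sentence.} The base signature $\sigma$ will contain the predicates of $\varphi$, binary predicates $<$ and $S$, and unary predicates $\Min$ and $\Max$. We will use a quantifier-free $\sigma$-formula $\gamma(x_1,\dots,x_{k+1})$. A \emph{defect} of a base world is a tuple that falsifies $\gamma$, and a base world without defects is \emph{clean}. In a clean world the following will hold:
\begin{description}
\item[(O)] $<$ is a strict linear order; $S(a,b)$ holds only if $b$ is the immediate successor of $a$; $\Min$ holds at most of the least element, and $\Max$ at most of the greatest.
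\end{description}
A nonempty clean world is \emph{complete} if its least element satisfies $\Min$, its greatest element satisfies $\Max$, and all pairs of consecutive elements satisfy $S$. Let $c(A)=1$ if $A$ is complete, and $c(A)=0$ otherwise. Notice that a proper restriction of a complete world is never complete: it loses an endpoint or has two consecutive elements not related by $S$.

\begin{lemma}\label{lem:encoding}
From $\varphi$ one can compute such $\sigma$ and $\gamma$, with all predicates of arity at most $k$, so that clean worlds satisfy \textup{(O)} and the following holds. An $n$-world in the signature of $\varphi$, with $n\ge1$, has exactly $n!$ complete expansions if it satisfies $\varphi$, and none otherwise.
\end{lemma}
The proof is routine and is given in the Appendix. Thus complete $n$-worlds exist exactly when $n\in\Spec(\varphi)$. We stress that $\gamma$ will not be imposed as a hard formula.

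\subsubsection{Two Local Complexes.} The \emph{path complex} $F$ has cells in degrees $0$ and $1$. Its $0$-cells are the elements. Its $1$-cells have three sorts:
\[
S(x,y)\text{ with boundary }x+y,\qquad
\Min(x)\text{ with boundary }x,\qquad
\Max(x)\text{ with boundary }x.
\]
Put $\chi(A)=|F_0(A)|-|F_1(A)|$.

The \emph{defect complex} $T$ has as $j$-cells all sequences $(b_1,\dots,b_j)$ of defects, with repetitions allowed. The faces are obtained by deleting one $b_i$, and the only $0$-cell is the empty sequence. In $\partial\partial$ every pair of positions is deleted twice, so $\partial\partial=0$. The width of $T_j$ is $j(k+1)$.

\begin{lemma}\label{lem:homology}
Let $A$ be a base world.
\begin{enumerate}
\item If $A$ has a defect, then $h_j(T(A))=0$ for all $j$. If $A$ is clean, then $h_0(T(A))=1$ and $h_j(T(A))=0$ for $j\ge1$.
\item If $A$ is clean and not complete, then $h_0(F(A))=\chi(A)$ and $h_1(F(A))=0$.
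\item If $A$ is complete, then $h_0(F(A))=0$, $h_1(F(A))=1$ and $\chi(A)=-1$.
\end{enumerate}
\end{lemma}
\begin{proof}
If $A$ is clean, then $T(A)$ has just one cell, in degree $0$. If $b$ is a defect, define $\rho(b_1,\dots,b_j)=(b,b_1,\dots,b_j)$. Then $\partial\rho+\rho\partial$ is the identity, so every $z$ with $\partial z=0$ equals $\partial\rho z$. This proves statement 1.

Statement 2 is trivial for the empty world. Let $A$ be clean with elements $a_1<\dots<a_n$, $n\ge1$. By (O), its $1$-cells are among
\[
e_0=\Min(a_1),\qquad e_i=S(a_i,a_{i+1})\ \ (1\le i<n),\qquad e_n=\Max(a_n).
\]
The element $a_i$ occurs only in the boundaries of $e_{i-1}$ and $e_i$. So a combination of $1$-cells has zero boundary exactly when its coefficients on $e_0,\dots,e_n$ are all equal, where absent cells have coefficient zero. Therefore $h_1(F(A))=c(A)$. Finally $h_0-h_1=\chi$ by rank-nullity, and a complete world has $n$ cells of degree $0$ and $n+1$ of degree $1$.\qed
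\end{proof}

\subsubsection{The Network.} Tensoring with $T$ removes all homology as soon as there is a defect. On clean worlds, $F$ detects completeness in degree $1$, where it would prevent cocycles from extending. Taking a third tensor power moves this homology to degree $3$. It then no longer affects a layer of degree $2$, except through the dimension.

Let $K=F\otimes F\otimes F$. Let $K^{\rm even}$ be the local set formed by the sorts of $K_0$ and $K_2$, and $K^{\rm odd}$ the one formed by those of $K_1$ and $K_3$. Then
\begin{equation}\label{eq:euler}
|K^{\rm even}(A)|-|K^{\rm odd}(A)|=\chi(A)^3.
\end{equation}
Let $s$ be the number of predicates in $\sigma$. Let $M$ be the local set with $s+2$ sorts, each an identically true formula in $k$ variables, so that $|M(A)|=(s+2)n^k$ when $A$ has size $n$. Define
\[
D=M\otimes K\otimes T,\qquad
D'=M\otimes K^{\rm odd}\otimes T,\qquad
D''=M\otimes K^{\rm even}\otimes T,
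\]
where $M$, $K^{\rm odd}$ and $K^{\rm even}$ lie in degree $0$. The MLN $\Phi_\varphi$ has the layers $(D,2)$, $(D',2)$ and $(D'',3)$, and free layers on the seven local sets
\begin{equation}\label{eq:padding}
\overline{D_1},\ D_0,\qquad \overline{D'_1},\ D'_0,\qquad \overline{D''_2},\ D''_1,\ \overline{D''_0}.
\end{equation}

\begin{proposition}\label{prop:count}
The layers $(D,2)$, $(D',2)$ and $(D'',3)$ are exact. There is a polynomial $p$ such that every base world $A$ of size $n$ satisfies
\begin{equation}\label{eq:count}
\dim V(A)=p(n)+(s+2)\,n^k\,c(A).
\end{equation}
\end{proposition}
\begin{proof}
We use \eqref{eq:kunneth} and Lemma~\ref{lem:homology}, and omit the argument $A$. If $A$ has a defect, then all $h_j$ vanish for $D$, $D'$ and $D''$.

Suppose that $A$ is clean. Then $D'$ and $D''$ have $h_j=0$ for $j\ge1$, and
\[
h_0(D')=|M|\,|K^{\rm odd}|,\qquad h_0(D'')=|M|\,|K^{\rm even}|.
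\]
If $A$ is not complete, then $h_0(K)=\chi^3$ and all other $h_j(K)$ vanish. If $A$ is complete, then $h_3(K)=1$ and all other $h_j(K)$ vanish; in particular $h_0(K)=0=\chi^3+1$. In both cases
\[
h_1(D)=h_2(D)=0,\qquad h_0(D)=|M|\,(\chi^3+c).
\]
This proves exactness. Together with \eqref{eq:euler}, it also shows that
\begin{equation}\label{eq:cancel}
h_0(D)+h_0(D')-h_0(D'')=|M|\,c
\end{equation}
for clean $A$. If $A$ has a defect, both sides of \eqref{eq:cancel} are zero.

By Lemma~\ref{lem:layer}, the three exact layers have dimensions
\begin{gather*}
|D_1|-|D_0|+h_0(D),\qquad |D'_1|-|D'_0|+h_0(D'),\\
|D''_2|-|D''_1|+|D''_0|-h_0(D'').
\end{gather*}
The free layers \eqref{eq:padding} cancel each term $-|X|$ and turn each term $+|X|$ into $|X|+|\overline X|$. By \eqref{eq:complement}, the latter is a polynomial in $n$. The remaining terms add up to \eqref{eq:cancel}.\qed
\end{proof}

In the next two lemmas, $P^{(n)}$ is the distribution of $\Phi_\varphi$.

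\begin{lemma}[Sufficiency]\label{lem:suff}
If $n\notin\Spec(\varphi)$, then $P^{(n)}=Q^{(n)}$. Hence $P^{(n)}\downarrow[m]=P^{(m)}$ whenever $m<n$ and $m,n\notin\Spec(\varphi)$.
\end{lemma}
\begin{proof}
No base $n$-world is complete, so \eqref{eq:count} is constant on base $n$-worlds. Apply Proposition~\ref{prop:layered}.\qed
\end{proof}

\begin{lemma}[Necessity]\label{lem:nec}
If $n\in\Spec(\varphi)$, then under $P^{(n)}$ the base world is complete with probability at least $1-4^{-n}$. If $m<n$ and at least one of $m,n$ lies in $\Spec(\varphi)$, then $\|P^{(n)}\downarrow[m]-P^{(m)}\|\ge1/4$.
\end{lemma}
\begin{proof}
There are at most $2^{sn^k}$ base $n$-worlds. By \eqref{eq:count}, a complete one is $2^{(s+2)n^k}$ times as probable as any that is not complete. If a complete one exists, the others therefore have total probability at most $2^{-2n^k}\le4^{-n}$.

Suppose that exactly one of $m,n$ lies in the spectrum. At that size, the ground atom $1<1$ has probability at most $1/4$, because it is false in complete worlds. At the other size the base world is uniform, and the atom has probability $1/2$.

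Suppose that both lie in the spectrum, and consider the event that the base world on $[m]$ is complete. It has probability at least $3/4$ under $P^{(m)}$. Under $P^{(n)}$ it has probability at most $1/4$, because a proper restriction of a complete world is not complete.\qed
\end{proof}

We can now state the main result.

\begin{theorem}\label{th:main}
From a $k$-bounded sentence $\varphi$ one can compute a hard quantifier-free MLN $\Phi$, of arity at most $4k+8$ and with at most $5k+9$ variables per formula, whose signature contains that of $\varphi$ and which has the following properties.
\begin{enumerate}
\item For all $1\le m<n$,
\[
P^{(n)}_\Phi\downarrow[m]=P^{(m)}_\Phi\quad\Longleftrightarrow\quad m\notin\Spec(\varphi)\text{ and }n\notin\Spec(\varphi).
\]
When the two distributions differ, their distance is at least $1/4$.
\item The marginal of $P^{(n)}_\Phi$ on the predicates of $\varphi$ is uniform on all $n$-worlds if $n\notin\Spec(\varphi)$. It is within $4^{-n}$ of the uniform distribution on the models of $\varphi$ if $n\in\Spec(\varphi)$.
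\item $\Phi$ has strong amalgamation, and its admissible worlds are the support of a projective family.
\end{enumerate}
\end{theorem}
\begin{proof}
Take $\Phi=\Phi_\varphi$. Statement 1 is Lemmas~\ref{lem:suff} and~\ref{lem:nec}, and statement 3 follows from Propositions~\ref{prop:layered} and~\ref{prop:count}. The first half of statement 2 follows from Lemma~\ref{lem:suff}. For the second half, condition on the base world being complete. It is then uniform among complete worlds, so by Lemma~\ref{lem:encoding} its reduct is uniform among the models of $\varphi$. By Lemma~\ref{lem:nec}, the conditioning changes the distribution by at most $4^{-n}$.

The construction is effective, as it uses only cells of degree at most $4$. The width of $K_j$ is $3+j$. So $D_j$, $D'_j$ and $D''_j$ have widths at most
\[
k+3+j(k+1),\qquad k+6+j(k+1),\qquad k+5+j(k+1).
\]
The widest predicates come from $D''_3$, of width $4k+8$. The widest formulas come from $D''_4$, of width $5k+9$.\qed
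\end{proof}

By (F2), we obtain the following.

\begin{corollary}\label{cor:NE}
For every set $L\in\mathrm{NE}$ of positive integers there is a hard quantifier-free MLN such that, for all $m<n$, $P^{(n)}\downarrow[m]=P^{(m)}$ if and only if $m,n\notin L$.
\end{corollary}
Taking $L$ to be the set of primes gives the example from the introduction.

\section{Undecidability of Projectivity}\label{sec:undec}
Let $\alpha=\forall x\exists y\forall z\,\eta$ be a sentence as in (F1). With new predicates $J$, $G$ and $\Red$, let $\varphi_\alpha$ be the $2$-bounded sentence
\begin{align*}
&\exists x\,J(x)\ \wedge\ \exists x\exists y\,(x\ne y)\ \wedge\ \forall x\,\Red(x)\ \wedge\ \forall x\,\bigl(J(x)\to\exists y\,(J(y)\wedge G(x,y))\bigr)\\
&\quad\wedge\ \forall x\forall y\forall z\,\bigl(J(x)\wedge G(x,y)\wedge J(z)\to\eta\bigr).
\end{align*}
In any model of $\varphi_\alpha$, the elements satisfying $J$ form a model of $\alpha$. Conversely, a finite model of $\alpha$ can be padded with elements outside $J$. So $\Spec(\varphi_\alpha)$ is empty if $\alpha$ has no finite model, and contains all large $n$ otherwise. It never contains $1$. Theorem~\ref{th:main} with $k=2$ now gives a dichotomy that no algorithm can resolve.

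\begin{theorem}\label{th:gap}
From $\alpha$ one can compute a hard quantifier-free MLN $\Phi$, of arity at most $16$ and with at most $19$ variables per formula, which has strong amalgamation, whose admissible worlds are the support of a projective family, and such that:
\begin{enumerate}
\item if $\alpha$ has no finite model, then $\Phi$ is projective;
\item if $\alpha$ has a finite model, then $P^{(1)}_\Phi(\Red(1))=1/2$ and $P^{(n)}_\Phi(\Red(1))\ge1-4^{-n}$ for all large $n$.
\end{enumerate}
In particular, no algorithm distinguishes these two cases.
\end{theorem}

If we give up amalgamation, a single copy of the path complex suffices and the arity drops.

\begin{theorem}\label{th:undec}
Projectivity of quantifier-free MLNs with hard constraints is $\Pi^0_1$-complete. Hardness holds for hard MLNs of arity at most $7$ with at most $10$ variables per formula. Each MLN produced by the reduction is either projective, or remains non-projective whatever soft formulas are added to it.
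\end{theorem}
\begin{proof}
For each $n$ it is decidable whether $Z(n)$ and $Z(n+1)$ are positive and $P^{(n+1)}\downarrow[n]=P^{(n)}$. Projectivity is the conjunction of these conditions, so it is in $\Pi^0_1$.

For hardness, apply Lemma~\ref{lem:encoding} to $\varphi_\alpha$ with $k=2$, and let $C=F\otimes T$. Let $\Psi_\alpha$ have the layers $(C,1)$ and $(C,2)$ and the free layer on $\overline{C_1}$. The width of $C_j$ is $1+3j$, so $\Psi_\alpha$ has arity at most $7$ and at most $10$ variables per formula. By \eqref{eq:kunneth} and Lemma~\ref{lem:homology}, every base world satisfies
\[
h_1(C(A))=c(A),\qquad h_2(C(A))=0.
\]

Suppose that $\alpha$ has no finite model. Then no base world is complete, so $(C,1)$ and $(C,2)$ are exact. By Lemma~\ref{lem:layer},
\[
\dim V(A)=\bigl(|C_0|-h_0\bigr)+\bigl(|C_1|-|C_0|+h_0\bigr)+|\overline{C_1}|=|C_1|+|\overline{C_1}|.
\]
This depends only on the size of $A$, so $\Psi_\alpha$ is projective by Proposition~\ref{prop:layered}.

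Suppose that $\alpha$ has a finite model. Then some base $n$-world $A$ is complete, and $C(A)$ has a $1$-cocycle $u$ that is not a coboundary. Let $\omega$ be the admissible world with base $A$, with $u$ in the first layer and zero in the other layers. A base $(n+1)$-world $B\supseteq A$ cannot be complete, so every $1$-cocycle of $C(B)$ is a coboundary. Its restriction to $A$ is then a coboundary too, and differs from $u$. Hence $\omega$ has no admissible extension to $[n+1]$. Whatever soft formulas are added, $\omega$ has positive probability at size $n$ and marginal probability zero at size $n+1$.

Thus $\Psi_\alpha$ is projective exactly when $\alpha$ has no finite model, and (F1) completes the proof.\qed
\end{proof}

Hard formulas can be approximated by soft ones uniformly in the domain size. This gives a weaker statement for MLNs with finite weights only. Let
\[
\mathrm{dev}(\Phi)=\sup_{m<n}\|P^{(n)}_\Phi\downarrow[m]-P^{(m)}_\Phi\|.
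\]

\begin{corollary}\label{cor:soft}
Fix a rational $0<\varepsilon<1/4$. No algorithm distinguishes $\mathrm{dev}(\Phi)\le\varepsilon$ from $\mathrm{dev}(\Phi)\ge1/2-\varepsilon$, even for quantifier-free MLNs without hard formulas and of arity at most $16$.
\end{corollary}
\begin{proof}
Take the MLN of Theorem~\ref{th:gap}. Let it have $t$ predicates, and put $r=16$. Replace each hard formula $\theta$ by the soft formula $\neg\theta\wedge y_1=y_1\wedge\dots\wedge y_r=y_r$, with new variables $y_i$ and weight $a$ given by $e^a=\varepsilon2^{-t-1}$. A formerly admissible $n$-world has weight $1$, and at least one exists. Every other $n$-world has weight at most $e^{an^r}$, and there are at most $2^{tn^r}$ of them. So the new distribution is within $(\varepsilon/2)^{n}$ of the old one at each size $n$. In the first case of Theorem~\ref{th:gap} this gives $\mathrm{dev}\le\varepsilon$. In the second, the atom $\Red(1)$ gives $\mathrm{dev}\ge1/2-\varepsilon/2$.\qed
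\end{proof}

\section{Comparison to Previous Characterizations of Projectivity}\label{sec:comparison}
Undecidability alone does not exclude a normal form. There could still be a recognizable fragment of projective MLNs that expresses every projective MLN, as determinate programs do for probabilistic logic programming \cite{W21}. We now exclude this for MLNs over the same signature.

\begin{definition}
A \emph{semialgebraic criterion} consists of a signature, hard formulas, soft formulas $\phi_1,\dots,\phi_l$, and a first order formula $\vartheta(z_1,\dots,z_l)$ in the language of ordered fields. It \emph{accepts} the MLNs with these formulas whose real weights satisfy $\vartheta(e^{a_1},\dots,e^{a_l})$. It is \emph{sound} if all MLNs that it accepts are projective.
\end{definition}
The fragment of Jaeger and Schulte \cite{JS18} is a decidable set of sound criteria, each with $\vartheta$ trivially true. So is the condition of Malhotra and Serafini \cite{MS}, since their $f_{ij}$ are polynomials in the numbers $e^{a_i}$ with integer coefficients. Call two MLNs \emph{equivalent} if they have the same signature and the same distribution at every size.

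\begin{lemma}\label{lem:equiv}
Let two MLNs over the same signature have admissible worlds of every size and at most $v$ variables per formula. They are equivalent if and only if their distributions agree at all sizes $n\le v$.
\end{lemma}
\begin{proof}
Suppose that they agree up to size $v$. A world is admissible exactly when its restrictions to at most $v$ elements are. So the two MLNs have the same admissible worlds at every size. For an admissible $\omega$, let $g(\omega)$ be the difference of the logarithms of its two unnormalized weights. Grouping the groundings by the set of elements that they use gives
\[
g(\omega)=\sum_{I:\,|I|\le v}g_0(\omega\downarrow I)
\]
for an isomorphism-invariant function $g_0$. For each $j\le v$, the function $g$ is constant on admissible $j$-worlds. By induction on $j$, so is $g_0$. Hence $g(\omega)$ depends only on the size of $\omega$, and it disappears on normalization. The converse is immediate.\qed
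\end{proof}

\begin{theorem}\label{th:nosyntax}
For every recursively enumerable set of sound semialgebraic criteria, there is a projective hard quantifier-free MLN of arity at most $7$ that is not equivalent to any MLN accepted by a criterion in the set.
\end{theorem}
\begin{proof}
Suppose not. Then $\Psi_\alpha$ is projective if and only if it is equivalent to an MLN accepted by one of the criteria. For a single criterion, Lemma~\ref{lem:equiv} expresses the existence of such an MLN as a first order sentence over the ordered field of reals. This sentence is decidable by Tarski's theorem \cite{Tar}. So the set of $\alpha$ for which $\Psi_\alpha$ is projective is recursively enumerable. It is also $\Pi^0_1$-complete by Theorem~\ref{th:undec}, a contradiction.\qed
\end{proof}
The theorem does not exclude normal forms that use additional hidden predicates, such as the latent variable representation of \cite{JS20}.

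\section{Learning under a Projectivity Constraint}\label{sec:learning}
Malhotra and Serafini \cite{MS} propose to learn the weights of an MLN by maximizing the likelihood subject to their equations for projectivity. We show that a finite system of such equations always exists, but cannot be computed.

\begin{proposition}\label{prop:threshold}
Fix hard and soft quantifier-free formulas, with admissible worlds of every size. There is an integer $N$ such that, for all real weights, the MLN is projective if and only if $P^{(n+1)}\downarrow[n]=P^{(n)}$ for all $n<N$. The least such $N$ is not bounded by any computable function of the formulas, and it is undecidable whether any weights make the MLN projective.
\end{proposition}
\begin{proof}
Put $z_i=e^{a_i}$. The unnormalized weight $W(\omega)$ of a world is zero or a monomial in the $z_i$. Projectivity says that the polynomials
\[
Z(n)\sum_{\omega'\downarrow[n]=\omega}W(\omega')\;-\;Z(n+1)\,W(\omega)
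\]
vanish, where $n\ge1$, $\omega$ ranges over $n$-worlds and $\omega'$ over $(n+1)$-worlds. By Hilbert's basis theorem, finitely many of them generate the same ideal as all of them. This gives $N$.

A computable bound on $N$ would decide projectivity of $\Psi_\alpha$, contrary to Theorem~\ref{th:undec}. Finally, add to $\Psi_\alpha$ a soft formula $Y(x)$ with a new predicate $Y$. If $\Psi_\alpha$ is projective, then every weight gives a projective MLN, because the atoms $Y(i)$ are identically distributed and independent of each other and of the rest. Otherwise no weight does, by Theorem~\ref{th:undec}.\qed
\end{proof}
So even feasibility of the constrained learning problem is undecidable. Nor can projectivity be certified by testing all domain sizes up to a computable bound. By Theorem~\ref{th:gap}, an MLN can pass every such test exactly, although a marginal that equals $1/2$ on all tested sizes later tends to $1$.

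\section{Conclusion}
We have shown that, for quantifier-free MLNs with hard constraints, the set of domain sizes at which consistency fails can be any first order spectrum. Projectivity is $\Pi^0_1$-complete, and it remains undecidable when the support has strong amalgamation. No effective collection of semialgebraic criteria captures it. An effective characterization like the one for two variables must therefore restrict the language, for instance by limiting the arity or the hard constraints.

We have not determined the least arity or number of variables for which projectivity is undecidable. Our upper bounds are $7$ and $10$, and ternary predicates seem to need a different way of cancelling dimensions. We also leave open whether the projective MLNs have an effective normal form with hidden predicates. The projective instances in our reductions do have one, since each is a quantifier-free image of independent fair coins.

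\section*{Appendix}
\subsection*{A.1: Proof of Lemma~\ref{lem:encoding}}
Let $\varphi=\psi\wedge\forall x_1\dots\forall x_{k+1}\,\eta$. We may assume that $\psi$ is built from atoms and equalities by $\neg$, $\wedge$ and $\exists$. Write $\bx=(x_1,\dots,x_k)$ and $y=x_{k+1}$, and let $\bx[i{:}y]$ be $\bx$ with $x_i$ replaced by $y$.

The signature $\sigma$ consists of the predicates of $\varphi$, the new predicates $<$, $S$, $\Min$ and $\Max$, a $k$-ary predicate $R_\theta$ for each subformula $\theta$ of $\psi$, and a $k$-ary predicate $W_\theta$ for each subformula of the form $\theta=\exists x_i\,\theta'$. Let $\gamma$ be the conjunction of the following formulas.
\begin{enumerate}
\item The axioms of a strict linear order for $<$, together with
\begin{gather*}
S(x_1,x_2)\to x_1<x_2\wedge\neg(x_1<x_3\wedge x_3<x_2),\\
\Min(x_1)\to\neg(x_2<x_1),\qquad \Max(x_1)\to\neg(x_1<x_2).
\end{gather*}
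These use three variables, and $3\le k+1$.
\item For atomic $\theta$, the formula $R_\theta(\bx)\leftrightarrow\theta$. For Boolean subformulas,
\[
R_{\neg\theta}(\bx)\leftrightarrow\neg R_\theta(\bx),\qquad
R_{\theta\wedge\theta'}(\bx)\leftrightarrow R_\theta(\bx)\wedge R_{\theta'}(\bx).
\]
\item For $\theta=\exists x_i\,\theta'$,
\begin{align*}
\Min(x_i)&\to\bigl(W_\theta(\bx)\leftrightarrow R_{\theta'}(\bx)\bigr),\\
S(x_i,y)&\to\bigl(W_\theta(\bx[i{:}y])\leftrightarrow(W_\theta(\bx)\vee R_{\theta'}(\bx[i{:}y]))\bigr),\\
\Max(y)&\to\bigl(R_\theta(\bx)\leftrightarrow W_\theta(\bx[i{:}y])\bigr).
\end{align*}
\item The formulas $R_\psi(\bx)$ and $\eta$.
\end{enumerate}
Item 1 gives (O) in every clean world.

Fix an $n$-world $\omega$ in the signature of $\varphi$, and one of the $n!$ linear orders on $[n]$. In a complete expansion with this order, $S$, $\Min$ and $\Max$ must be the full successor relation and the two endpoints. With these fixed, items 2 and 3 have exactly one solution, namely
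\begin{align*}
R_\theta(\ba)&\iff\omega\models\theta(\ba),\\
W_{\exists x_i\theta'}(\ba)&\iff\omega\models\theta'(\ba[i{:}b])\text{ for some }b\le a_i.
\end{align*}
This follows by induction on subformulas. In the existential case, the first two formulas of item 3 determine $W_\theta$ by induction along the order, and the third then determines $R_\theta$. This solution satisfies item 4 for all tuples exactly when $\omega\models\varphi$. So each linear order yields exactly one complete expansion if $\omega\models\varphi$, and none otherwise.\qed

\end{document}
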